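\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nop}{\mathrm{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{maincor}[mainthm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
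\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{xmp}[thm]{Example}

\title{The quasi-convex Alexandrov theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the theorems of Alexandrov and Mignot, convex functions are twice differentiable and monotone operators are differentiable almost everywhere. We prove the corresponding statements for arbitrary quasi-convex functions and quasi-monotone operators on $\R^d$. The expansions are parabolic, with the normal variable counting twice. This cannot be avoided: the normal field of a quasi-convex function may be approximately differentiable only on a null set. The proof rests on a version of Minty's transformation that turns quasi-monotone operators into intrinsic Lipschitz graphs of the Heisenberg group. We deduce that every demand obeying the weak axiom of revealed preference has a Slutsky matrix almost everywhere, and that restrictable solutions of the $L^\infty$ optimal transport problem between arbitrary densities solve a Monge--Amp\`ere equation almost everywhere.
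\end{abstract}

{\small
\noindent\textit{Keywords:} Quasi-convex functions, quasi-monotone operators, Alexandrov's theorem, Heisenberg group, intrinsic Lipschitz graphs, Slutsky matrix, $L^\infty$ optimal transport, Monge--Amp\`ere equation.

\smallskip
\noindent\textit{MSC 2020:} Primary 26B25, 47H05, 49Q22; Secondary 35J96, 53C17, 91B42.
\par}

\tableofcontents

\section{Introduction}

Two facts underlie many applications of convex analysis. The first is Rockafellar's theorem, which produces a convex potential out of cyclical monotonicity. The second is that convex functions are twice differentiable almost everywhere \cite{Ale39} and, more generally, that monotone operators are differentiable almost everywhere \cite{Mig76}. In optimal transport, the first fact gives the Brenier map and the second gives its Monge--Amp\`ere equation \cite{McC97}.

De Pascale and Pegon \cite{DPP25,DPP26} recently carried the first fact over to quasi-convex functions. They obtained utility functions for arbitrary consistent data sets, and potentials for a supremal transport problem. These results are qualitative. The differential statements of the two theories, namely the Slutsky relations and a partial differential equation for the transport map, call for a counterpart of the second fact.

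We provide this counterpart. Its literal version is false, since the unit normal to the level sets of a quasi-convex function need not be Lipschitz on any set of positive measure. It becomes true, with no assumption on the function or the operator, once a displacement $r^2$ across the level sets is given the same weight as a displacement $r$ along them. The reason is that, for this scaling, quasi-monotonicity is a Lipschitz condition in the Heisenberg group, just as monotonicity is a Lipschitz condition in Euclidean space.

\paragraph{Setting and definitions}
Throughout, $d\geq2$, $\Sph$ is the unit sphere of $\R^d$ and $\Leb$ is Lebesgue outer measure. Set-valued operators $T\colon\R^d\multimap\R^d$ are identified with their graphs. The classical theory reads as follows; see \cite{AA99} for an exposition.

\begin{thm}[Minty \cite{Min62}, Mignot \cite{Mig76}, Alexandrov \cite{Ale39}]
Let $T\colon\R^d\multimap\R^d$ be monotone.
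\begin{enumerate}
\item \emph{(Lipschitz graph)} The map $(x,x^*)\mapsto(x+x^*,x^*)$ sends $T$ onto the graph of a Lipschitz map.
\item \emph{(Differentiability)} $T$ is single-valued and differentiable at almost every point of its domain.
\item \emph{(Second-order expansion)} If $T=\partial f$ with $f$ convex, then at almost every point of the domain the derivative of $T$ is symmetric and $f$ has a second-order Taylor expansion.
\end{enumerate}
\end{thm}

\begin{dfn}
A function $f\colon\R^d\to\R\cup\{+\infty\}$ is \emph{quasi-convex} if all the sets $\{f\leq\ell\}$ are convex. An operator $T$ is \emph{cyclically quasi-monotone} if
\[
\min_{0\leq i<N}\pair{x_i^*}{x_{i+1}-x_i}\leq0
\]
whenever $(x_i,x_i^*)\in T$ for $0\leq i<N$ and $x_N=x_0$. It is \emph{quasi-monotone} if this holds for $N=2$.
\end{dfn}

For $x\in\dom f$, let $\nop f(x)$ be the normal cone to $\{f\leq f(x)\}$ at $x$, and let $\nop f(x)=\emptyset$ elsewhere. The operator $\nop f$ is cyclically quasi-monotone, and the main theorem of \cite{DPP26} says that every cyclically quasi-monotone operator is contained in one of this form.

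Quasi-monotonicity puts no constraint on the lengths of the vectors $x^*$, so only their directions can be differentiated. We therefore set
\[
\hat T(x)\coloneqq\{x^*/|x^*| : x^*\in T(x),\ x^*\neq0\}.
\]
For $u\in\Sph$, let $P_u$ be the orthogonal projection onto $u^\perp$, and define the \emph{parabolic gauge}
\[
|h|_u\coloneqq|h|+|\pair uh|^{1/2}\qquad(h\in\R^d).
\]
A linear map $S\colon u^\perp\to u^\perp$ is extended to $\R^d$ by $Su=0$, but its determinant is always taken on $u^\perp$. We call $S$ \emph{nonnegative} if $\pair{Sh}h\geq0$ for all $h$, whether or not it is symmetric. Given $u$ and $S$, we write
\[
\Theta(h)\coloneqq\pair uh+\tfrac12\pair{Sh}h.
\]

\paragraph{Main result}

\begin{mainthm}\label{main}
Let $T\colon\R^d\multimap\R^d$ be a quasi-monotone operator.
\begin{enumerate}
\item\label{main_diff} \emph{(Differentiability)} For almost every $x\in\dom\hat T$, the set $\hat T(x)$ consists of a single vector $u$, and there is a unique linear map $S\colon u^\perp\to u^\perp$ such that
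\begin{equation}\label{exp_u}
u'=u+Sh+o(|h|_u)\qquad\text{as }h\to0,\text{ uniformly in }u'\in\hat T(x+h).
\end{equation}
The map $S$ is nonnegative, and $x\mapsto S$ is the restriction of a locally integrable function.
\item\label{main_sym} \emph{(Symmetry)} If $T$ is cyclically quasi-monotone, then $S$ is symmetric almost everywhere.
\item\label{main_fun} \emph{(Second-order expansion)} Let $T=\nop f$ with $f$ quasi-convex. For almost every $x\in\dom f$, either $f$ is constant near $x$, or \eqref{exp_u} holds and there is $k\geq0$ such that
\begin{equation}\label{exp_f}
f(x+h)=f(x)+k\,\Theta(h)+o(|h|_u^2).
\end{equation}
In the second case, even if $k=0$, the level set of $x$ has a second-order contact with $x+\{\Theta=0\}$: for every $\eps>0$ and all small enough $h$ with $|\Theta(h)|>\eps|h|^2$, the difference $f(x+h)-f(x)$ is nonzero and has the sign of $\Theta(h)$.
\item\label{main_sharp} \emph{(Sharpness)} There is a continuous cyclically quasi-monotone map $u\colon\R^d\to\Sph$ which is not $\alpha$-H\"older, for any $\alpha>1/2$, on any measurable set of positive measure.
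\end{enumerate}
\end{mainthm}

\begin{rmk}[Necessity of the parabolic gauge]
For the map of item~\ref{main_sharp}, the exponent $1/2$ in the gauge of \eqref{exp_u} cannot be increased on any set of positive measure. By \cite[Theorem~3.1.8]{Fed69}, this map is approximately differentiable only on a null set. As for \eqref{exp_f}, increasing functions of one coordinate show that no second derivative can be expected in the direction $u$.
\end{rmk}

\begin{rmk}[Arguing level by level]
Applying Alexandrov's theorem to each sublevel set of $f$, and then the coarea formula, gives no information on the set $\{\nabla f=0\}$. This set can have full measure even if $f$ is nowhere locally constant. A general quasi-monotone operator has no level sets at all. Even the symmetry of $S$ does not provide them globally (Example~\ref{xmp_nonlocal}).
\end{rmk}

\paragraph{Application to revealed preferences and OT}
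A data set $\mathcal D\subseteq\R^n\times\R^n$ consists of pairs $(x,p)$, where the bundle $x$ was bought at prices $p$. Its \emph{demand} at prices $p$ and income $m$ is
\[
X(p,m)\coloneqq\{x:(x,p)\in\mathcal D,\ \pair px=m\}.
\]
The axiom QARP of \cite{DPP26} forbids cycles of observations with $\pair{p_i}{x_{i+1}}<\pair{p_i}{x_i}$ for all $i$. We say that $\mathcal D$ satisfies the \emph{weak axiom} if it has no such cycle of length two. The usual weak and generalized axioms both imply this condition. For a differentiable demand, the Slutsky matrix \cite{Slu15} is $D_pX+\partial_mX\,X^{\top}$. We show that it can be defined without either of its two terms.

\begin{maincor}[Slutsky relations without differentiability]\label{cor_slutsky}
Let $\mathcal D$ satisfy the weak axiom. For almost every $(p,m)\in\R^{n+1}$ with $X(p,m)\neq\emptyset$, the demand $X(p,m)$ is a single bundle $x$, and there is a unique matrix $\Sigma$ such that
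\[
x'=x+\Sigma(p'-p)+o\bigl(|p'-p|+|m'-\pair{p'}x|^{1/2}\bigr)
\]
as $(p',m')\to(p,m)$, uniformly in $x'\in X(p',m')$. One has $\pair{\Sigma\eta}\eta\leq0$ for all $\eta$. If $\mathcal D$ satisfies QARP, then $\Sigma$ is symmetric almost everywhere.
\end{maincor}

In particular, the compensated demand $p'\mapsto X(p',\pair{p'}x)$ is differentiable at $p$ in the ordinary sense, relative to its domain.

The second application is to the supremal transport problem, in which one minimizes $\max_{\supp\gamma}c$ among the plans $\gamma$ with given marginals $\mu$ and $\nu$. For $c(x,y)=|x-y|$, the minimum is the $\infty$-Wasserstein distance. The distinguished minimizers are the \emph{restrictable solutions} of \cite{CDPJ08}, all of whose parts are optimal between their own marginals. We obtain the partial differential equation that they satisfy.

\begin{mainthm}[Supremal Monge--Amp\`ere equation]\label{thm_MA}
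Let $\mu$ and $\nu$ be compactly supported probability measures with densities $\rho_0$ and $\rho_1$. Let $\gamma$ be a restrictable solution for $c(x,y)=|x-y|$ or for $c(x,y)=-\pair xy$. On $\{c\neq0\}$, set $\lambda=c$ and $u=-\nabla_xc/|\nabla_xc|$. The restriction of $\gamma$ to $\{c\neq0\}$ is induced by an injective map. For $\gamma$-almost every $(x,y)$ in this set, there are $k\in\R$ and a symmetric map $S$ on $u^\perp$ such that the values $u',\lambda'$ at $(x+h,y')$ satisfy
\begin{equation}\label{exp_pair}
u'=u+Sh+o(|h|_u),\qquad\lambda'=\lambda+k\,\Theta(h)+o(|h|_u^2)
\end{equation}
as $(x+h,y')\to(x,y)$ in $\supp\gamma$, and
\[
\frac{\rho_0(x)}{\rho_1(y)}=
\begin{cases}
(1+k)\det(I+\lambda S)&\text{if }c(x,y)=|x-y|,\\[1mm]
|\lambda|^{-1}|y|^d\,(|y|+k)\det S&\text{if }c(x,y)=-\pair xy.
\end{cases}
\]
\end{mainthm}

By \eqref{exp_pair}, the cost $\lambda$ paid at $x$ has approximate gradient $ku$. Where $k\neq0$, the direction of transport is thus normal to the level sets of $\lambda$, and the equation relates the spacing of these level sets to their curvatures. The equation holds equally where $k=0$. It does not follow from the classical change of variables formula, because the transport map may be approximately differentiable only on a null set, even between bounded densities (Example~\ref{xmp_OT}). Theorem~\ref{thm_general_cost} treats general nondegenerate costs.

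\paragraph{Related works}
Crouzeix proved that quasi-convex functions are once differentiable almost everywhere (see \cite{Cro05}), which \eqref{exp_f} refines. Aussel and Eberhard \cite{AE13} studied the points where a quasi-monotone operator has a single direction. Krylov \cite{Kry87} proved a parabolic Alexandrov theorem for functions that are convex in space and monotone in time. There the time direction is fixed, whereas here it is the rough field $u$ itself. The closest second-order result is due to Kolesnikov \cite{Kol14}. For the quasi-convex potentials of the Gauss mass transport \cite{BK09}, he defined the Gauss curvature of the level sets almost everywhere and proved a change of variables formula. His argument goes level by level, using that the level sets are sent to concentric spheres and that the target measure has a density.

Intrinsic Lipschitz graphs in Heisenberg groups were introduced by Franchi, Serapioni and Serra Cassano \cite{FSSC06}, who proved their almost everywhere differentiability in codimension one \cite{FSSC11}. Vittone \cite{Vit22} settled the higher codimensions, using currents and Rumin's complex. His theorem could replace our Theorem~\ref{thm_rademacher} in the proof of items~\ref{main_diff} and~\ref{main_sym} of Theorem~\ref{main}. Item~\ref{main_fun} and Theorem~\ref{thm_MA} involve an additional variable of degree two, which it does not cover. We give a direct proof of the statement we need, without currents. The link between intrinsic graphs and Burgers' equation, which we use, comes from \cite{ASCV06,BCSC15}. That such graphs can be rough in the Euclidean sense was discovered in \cite{KSC04}.

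In demand theory, McKenzie \cite{McK57} obtained the substitution matrix at a fixed utility level from the concavity of the expenditure function. Rader \cite{Rad73} proved almost everywhere differentiability of demand under concavity and regularity assumptions. The Slutsky matrix is studied under the weak axiom in \cite{KMS76} for continuously differentiable demand, and in \cite{Hos24} for locally Lipschitz demand. In supremal transport, maps were constructed in \cite{CDPJ08,Jyl15,BDPK21}. Theorem~\ref{thm_MA} is the supremal counterpart of McCann's Jacobian equation \cite{McC97}, and our use of a Minty transformation for general costs is modeled on \cite{MPW12}.

\paragraph{Structure of the proof and organization of the paper}
Section~\ref{sec_heis} introduces a class of sets containing all our examples, and shows that they become Lipschitz graphs after an automorphism of the group. Section~\ref{sec_rad} proves that such graphs have tangents. The idea is to use all small Minty transformations at once: in a blow-up, each has a constant Jacobian, and this forces the blow-up to be linear. Section~\ref{sec_second} returns to Euclidean terms, establishes an area formula and proves Theorem~\ref{main}. The applications are in Section~\ref{sec_app}.

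\section{Quasi-monotone operators and the Heisenberg group}\label{sec_heis}

We first isolate the inequality that all our examples share (Section~\ref{sec_semi}). We then describe the group (Section~\ref{sec_graphs}) and interpret the inequality in it (Section~\ref{sec_minty}).

\subsection{Semimonotone sets}\label{sec_semi}

\begin{dfn}
A set $\cG\subseteq\R^d\times\Sph\times\R$ is \emph{semimonotone} if there are $\kappa>0$ and $K\geq0$ such that any two of its points can be labeled $(x,u,\lambda)$ and $(x',u',\lambda')$ so that
\begin{equation}\label{SM}
\pair u{x'-x}+\kappa(\lambda'-\lambda)_+\leq K|x'-x|^2.
\end{equation}
\end{dfn}

If $T$ is quasi-monotone, so is $\cl\hat T$, and $\cl\hat T\times\{0\}$ is semimonotone with $K=0$. If $f$ is quasi-convex, the set
\[
\cG_f\coloneqq\{(x,u,f(x)):u\in\nop f(x)\cap\Sph\}
\]
is also semimonotone with $K=0$: label the points so that $f(x')\leq f(x)$. The case $K>0$ will arise in optimal transport.

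\subsection{Lipschitz graphs}\label{sec_graphs}

Set $n=d-1$. Let $\G$ be the set of points $z=(\xi,s,q,\lambda)\in\R^n\times\R\times\R^n\times\R$, with the group law
\[
zz'\coloneqq(\xi+\xi',\ s+s'+\pair q{\xi'},\ q+q',\ \lambda+\lambda').
\]
This is the product of the $n$-th Heisenberg group with $\R$. The dilations $\delta_rz\coloneqq(r\xi,r^2s,rq,r^2\lambda)$ are automorphisms. We set
\[
\pi z\coloneqq(\xi,s)\in\R^d,\qquad[\xi,s]\coloneqq\max(|\xi|,|s|^{1/2}),\qquad\norm z\coloneqq\max([\xi,s],[q,\lambda]).
\]
Through $\pi$, each left translation induces an affine map of $\R^d$ that preserves volume.

A triple $(x,u,\lambda)$ with $u_d<0$ is identified with the point $z\in\G$ given by
\[
x=(\xi,s),\qquad u=(q,-1)/\omega,\qquad\omega\coloneqq(1+|q|^2)^{1/2}.
\]
Consider two such triples, and set $h=x'-x$ and $\iota\eta\coloneqq(\eta,\pair q\eta)$, so that $\iota$ is an isomorphism from $\R^n$ onto $u^\perp$. Then
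\begin{equation}\label{chart}
z^{-1}z'=(\eta,\theta,q'-q,\lambda'-\lambda),\qquad\text{where}\quad h=\iota\eta+\theta e_d,\quad\theta=-\omega\pair uh.
\end{equation}
In particular, $[\eta,\theta]$ is comparable to $|h|_u$ as long as $h$ and $q$ stay bounded.

\begin{dfn}
A set $G\subseteq\G$ is an \emph{$L$-Lipschitz graph} if $\norm{z^{-1}z'}\leq L[\pi(z^{-1}z')]$ for all $z,z'\in G$.
\end{dfn}

On such a set, $(q,\lambda)$ is a continuous function of $(\xi,s)$. The property is preserved by closure, left translations and dilations. Within $\{\lambda=0\}$, these sets are intrinsic Lipschitz graphs of codimension $n$ in the sense of \cite{FSSC06}.

For an $n\times n$ matrix $M$ and $k\in\R$ such that $kM$ is symmetric, we define the \emph{linear graph}
\[
V(M,k)\coloneqq\bigl\{\bigl(\xi,s,M\xi,k(s-\tfrac12\pair{M\xi}\xi)\bigr):(\xi,s)\in\R^d\bigr\}.
\]
If $b$ is a symmetric bilinear form, the set $\{(\xi,s,M\xi,ks+b(\xi,\xi))\}$ is a subgroup exactly when $k\pair{M\xi}{\xi'}=-2b(\xi,\xi')$ for all $\xi,\xi'$, that is, exactly when it is a linear graph.

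The closed subsets of $\G$ form a compact metrizable space under Kuratowski convergence. We say that $G$ has \emph{tangent} $V$ at $z$ if $\delta_{1/r}(z^{-1}\cl G)\to V$ as $r\to0$. The tangent is called \emph{linear} if it is a linear graph.

\subsection{The Minty transformation}\label{sec_minty}

For $a=(A,\tau)$, where $A$ is a symmetric $n\times n$ matrix and $\tau\in\R$, define
\[
R_az\coloneqq\bigl(\xi+Aq,\ s+\tfrac12\pair{Aq}q+\tau\lambda,\ q,\ \lambda\bigr).
\]
A direct computation shows that $R_a$ is an automorphism of $\G$, that it commutes with the dilations, and that its inverse is $R_{-a}$. As $a\to0$, it converges to the identity uniformly on $\{\norm\cdot=1\}$. By homogeneity, there is therefore $\eps_L>0$ such that
\begin{equation}\label{stable}
R_aG\text{ is a $2L$-Lipschitz graph whenever $G$ is an $L$-Lipschitz graph and }|a|<\eps_L.
\end{equation}

\begin{prp}\label{prp_minty}
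Let $\cG$ be semimonotone. There are $a$ and $r_0>0$ such that $R_aG$ is a Lipschitz graph for every $G\subseteq\cG\cap\{u_d\leq-1/\sqrt2\}$ whose projection $\pi G$ has diameter at most $r_0$.
\end{prp}

\begin{proof}
On $G$ we have $|q|\leq1$ and $1\leq\omega\leq\sqrt2$. Take $z,z'\in G$ labeled as in \eqref{SM}. By \eqref{chart}, $|h|^2\leq3|\eta|^2+2\theta^2$ and $|\theta|\leq\sqrt2r_0$. With $r_0=1/(9K+1)$, multiplying \eqref{SM} by $\omega$ shows that $z^{-1}z'$ lies in the closed, dilation-invariant set
\[
\mathcal C\coloneqq\{(\xi,s,q,\lambda):\kappa\lambda_+\leq s+\tfrac12|s|+5K|\xi|^2\}.
\]
Let $a=(\eps I,-\kappa/2)$, where $\eps>0$ and $20K\eps<1$. The subgroup $Z\coloneqq\{w:\pi R_aw=0\}$ is given by $\xi=-\eps q$ and $s=\frac\kappa2\lambda-\frac\eps2|q|^2$. On $Z\cap\mathcal C$ we thus have
\[
\tfrac\kappa4|\lambda|+\bigl(\tfrac\eps4-5K\eps^2\bigr)|q|^2\leq0.
\]
Hence $Z$ meets $\mathcal C$ only at $0$, and the same holds for $\mathcal C^{-1}$. By compactness and homogeneity, there is $L$ such that $\norm{R_aw}\leq L[\pi R_aw]$ on $\mathcal C\cup\mathcal C^{-1}$. This set contains $z^{-1}z'$ for all $z,z'\in G$, and $R_a(z^{-1}z')=(R_az)^{-1}R_az'$.
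\end{proof}

\begin{rmk}[Converse]
Every $L$-Lipschitz graph in $\{\lambda=0\}$ becomes quasi-monotone under the automorphism $(\xi,s,q)\mapsto(\xi,s+\frac C2|\xi|^2,q+C\xi)$, for $C\geq2L+L^2/2$. Indeed, a violation would give an increment $(\xi,s,q)$ of the graph with $|s|+\frac C2|\xi|^2<|q||\xi|$, which contradicts $|q|\leq L[\xi,s]$. So the two notions locally agree up to automorphisms.
\end{rmk}

\section{Differentiability of Lipschitz graphs}\label{sec_rad}

If $G$ is a Lipschitz graph, each $R_a$ induces a continuous map
\[
\Phi_a^G\colon\pi G\to\pi R_aG,\qquad\Phi^G_a(\pi z)\coloneqq\pi R_az.
\]
We first show that these maps have bounded Jacobians (Section~\ref{sec_boxes}). We then classify the graphs for which the Jacobians are constant (Section~\ref{sec_rigid}), and conclude by blow-up (Section~\ref{sec_tangent}).

\subsection{Coverings by boxes}\label{sec_boxes}

For $z\in\G$ and $r>0$, define the box
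\[
Q(z,r)\coloneqq\{(\xi',s'):|\xi'-\xi|<r,\ |s'-s-\pair q{\xi'-\xi}|<r^2\}.
\]
Its volume is a dimensional constant times $r^{d+1}$, and $\pi z'\in Q(z,r)$ if and only if $[\pi(z^{-1}z')]<r$.

\begin{lem}\label{lem_cover}
Let $G$ be a bounded $L$-Lipschitz graph. For $x=\pi z$ with $z\in G$, write $Q_r(x)=Q(z,r)$.
\begin{enumerate}[(i)]
\item If $g\in L^1(\R^d)$, then almost every $x\in\pi G$ is a \emph{Lebesgue point} of $g$, meaning that the average of $|g-g(x)|$ over $Q_r(x)$ tends to $0$ with $r$.
\item Let $F\subseteq\pi G$ and $\Psi\colon F\to\R^d$. If
\[
\limsup_{r\to0}\frac{\Leb(\Psi(F\cap Q_r(x)))}{\Leb(Q_r(x))}\leq\alpha\qquad\text{for every }x\in F,
\]
then $\Leb(\Psi(F))\leq C\alpha\Leb(F)$, where $C=C(d,L)$.
\item For every $a$ and every $F\subseteq\pi G$, one has $\Leb(\Phi_a^G(F))\leq C(d,L,a)\Leb(F)$.
\end{enumerate}
\end{lem}

\begin{proof}
We claim that there is $C_0=C_0(L)$ such that, if $z,z'\in G$, $r'\leq2r$ and $Q(z',r')$ meets $Q(z,r)$, then $Q(z',r')\subseteq Q(z,C_0r)$. After a translation and a dilation, $z=0$ and $r=1$. The existence of a common point gives $|\xi'|\leq3$ and $|s'|\leq5+2|q'|$. Hence $|q'|\leq L\max(3,(5+2|q'|)^{1/2})$, so $q'$ and $s'$ are bounded in terms of $L$. This proves the claim.

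Vitali's selection argument therefore applies: any family of boxes centered on $G$, with bounded radii, has a countable disjoint subfamily which covers its union after the radii are multiplied by $C_0$. This gives the weak $L^1$ bound on $\pi G$ for the maximal function over the boxes $Q_r(x)$, $r\leq1$. Assertion (i) follows as usual from the density of continuous functions.

For (ii), take $\alpha'>\alpha$ and an open set $U\supseteq F$. For each $x\in F$ choose $r\leq1$ with $Q_r(x)\subseteq U$ and $\Leb(\Psi(F\cap Q_{C_0r}(x)))\leq\alpha'\Leb(Q_{C_0r}(x))$. Vitali's selection gives $\Leb(\Psi(F))\leq C_0^{d+1}\alpha'\Leb(U)$, whence (ii).

Finally, $\norm{R_aw}\leq C_a\norm w$ for all $w$. So $\Phi^G_a$ maps $\pi G\cap Q(z,r)$ into $Q(R_az,C_aLr)$, and (iii) follows from (ii).
\end{proof}

\subsection{Graphs with constant Jacobians}\label{sec_rigid}

The following fact is known, and the argument is that of Dafermos \cite{Daf06}.

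\begin{lem}\label{lem_burgers}
If $\beta\in\R$ and $g\in C(\R^2)$ solves $\partial_tg+\partial_s(g^2/2)=\beta$ in the sense of distributions, then $g(t,s)=g(0,0)+\beta t$.
\end{lem}

\begin{proof}
Replacing $g$ by $g(t,s+\beta t^2/2)-\beta t$, we may assume that $\beta=0$. Let $\sigma$ be a solution of $\dot\sigma=g(t,\sigma)$; by Peano's theorem there is one through each point. The divergence theorem holds for the continuous divergence-free field $(g,g^2/2)$, by mollification. Applied between the graphs of $\sigma$ and $\sigma+\eps$, for $\eps$ of either sign and $t_1<t_2$, it gives
\[
\Bigl[\int_{\sigma(t)}^{\sigma(t)+\eps}g(t,s)\,ds\Bigr]_{t=t_1}^{t=t_2}=-\frac12\int_{t_1}^{t_2}\bigl(g(t,\sigma+\eps)-g(t,\sigma)\bigr)^2dt\leq0.
\]
Divide by $\eps$ and let $\eps\to0$ from both sides. We find that $g$ is constant along $\sigma$. Maximal solutions are thus entire straight lines, along which $g$ equals the slope. Two such lines with different slopes would meet, which is impossible. So $g$ is constant.
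\end{proof}

Let $\mathcal A_L$ be the countable set of parameters $a$ with rational entries and $|a|<\eps_L$.

\begin{prp}\label{prp_rigid}
Let $V$ be an $L$-Lipschitz graph with $0\in V$ and $\pi V=\R^d$. Assume that for each $a\in\mathcal A_L$ there is a number $j_a$ such that
\begin{equation}\label{const_jac}
\int\phi=j_a\int\phi\circ\Phi^V_a\qquad\text{for all }\phi\in C_c^\infty(\R^d).
\end{equation}
Then $V$ is a linear graph $V(M,k)$, and $j_a=|(1+\tau k)\det(I+AM)|$.
\end{prp}

\begin{proof}
Write $V$ as the graph $q=D(\xi,s)$, $\lambda=\Lambda(\xi,s)$. By \eqref{stable}, $\norm z\leq C[\pi R_az]$ for $z\in V$ and $|a|<\eps_L$. For fixed $\phi$, the functions $\phi\circ\Phi_a^V$ are therefore supported in a common bounded set, and $a\mapsto\int\phi\circ\Phi_a^V$ is of class $C^1$. Clearly $j_a\neq0$. If $\int\phi=0$, this function of $a$ thus vanishes on $\mathcal A_L$, hence near $0$. Differentiating at $a=0$ gives
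\[
\int\pair{\nabla_\xi\phi}{AD}+\partial_s\phi\,\bigl(\tfrac12\pair{AD}D+\tau\Lambda\bigr)=0\qquad\text{for all }A,\tau.
\]
A distribution that vanishes on test functions of zero mean is a constant. Here the constant is linear in $(A,\tau)$, so there are a symmetric matrix $B$ and $k\in\R$ such that
\begin{equation}\label{burgers_system}
\operatorname{div}_\xi(AD)+\partial_s\bigl(\tfrac12\pair{AD}D+\tau\Lambda\bigr)=\tr(AB)+\tau k.
\end{equation}

Take $\tau=0$ and $A=e\otimes e$ with $|e|=1$. Then \eqref{burgers_system} involves only derivatives in the directions $e$ and $s$. Since $D$ is continuous, it holds on each plane $\{(\xi+te,s):t,s\in\R\}$, where it is the equation of Lemma~\ref{lem_burgers} for $\pair De$. Hence
\[
\pair{D(\xi+te,s')-D(\xi,s)}e=t\pair{Be}e\qquad\text{for all }\xi,e,t,s,s'.
\]
The case $t=0$ shows that $D$ does not depend on $s$. The map $D_0(\xi)\coloneqq D(\xi)-B\xi$ then satisfies $D_0(0)=0$ and $\pair{D_0(\xi')-D_0(\xi)}{\xi'-\xi}=0$. It follows that $\pair{D_0(\xi)}{\xi'}=-\pair{D_0(\xi')}\xi$, so $D_0$ is linear. Thus $D=M\xi$ for some matrix $M$.

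Taking $A=0$ in \eqref{burgers_system} gives $\Lambda=ks+\Lambda_0(\xi)$. The Lipschitz condition between the points above $(\xi,0)$ and $(\xi+\eta,\pair{M\xi}\eta)$ yields
\[
|k\pair{M\xi}\eta+\Lambda_0(\xi+\eta)-\Lambda_0(\xi)|\leq L^2|\eta|^2.
\]
Hence $\nabla\Lambda_0=-kM\xi$. So $kM$ is symmetric and $V=V(M,k)$. Finally,
\begin{equation}\label{Phi_linear}
\Phi_a^V(\xi,s)=\bigl((I+AM)\xi,\ (1+\tau k)s+\text{a quadratic form in }\xi\bigr),
\end{equation}
which gives the value of $j_a$.
\end{proof}

\subsection{Existence of tangents}\label{sec_tangent}

As in \cite{Vit22}, we first identify the blow-ups up to finitely many possibilities.

\begin{thm}\label{thm_rademacher}
Let $G$ be a compact Lipschitz graph. For almost every $x\in\pi G$, it has a linear tangent at the point above $x$.
\end{thm}

\begin{proof}
Let $L$ be the constant of $G$, and let $a\in\mathcal A_L$. By \eqref{stable}, $\Phi_a^G$ is a homeomorphism with inverse $\Phi_{-a}^{R_aG}$. By Lemma~\ref{lem_cover}~(iii), both maps preserve null sets, and the measure $F\mapsto\Leb(\Phi_a^G(F))$ on $\pi G$ has a bounded density $j_a$. We extend $j_a$ by zero outside $\pi G$.

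By Lemma~\ref{lem_cover}~(i), almost every $x\in\pi G$ has the following two properties for all $a\in\mathcal A_L$. First, $x$ is a Lebesgue point of $j_a$ for the boxes of $G$. Second, $\Phi_a^G(x)$ is a Lebesgue point of the indicator function of $\pi R_aG$ for the boxes of $R_aG$. Fix such a point. After a left translation, the point of $G$ above it is $0$. Setting $G_r\coloneqq\delta_{1/r}G$, we have
\begin{equation}\label{L1_conv}
j_a(r\xi,r^2s)\to j_a(0)\quad\text{and}\quad\mathbf 1_{\pi R_aG_r}\to1\qquad\text{in }L^1_{\mathrm{loc}}(\R^d)\text{ as }r\to0.
\end{equation}

\emph{Every blow-up is linear.} Let $V$ be the limit of $G_{r_i}$ for some $r_i\to0$. It is an $L$-Lipschitz graph containing $0$. By \eqref{L1_conv} with $a=0$, each point of $\R^d$ is a limit of points $\pi z_i$ with $z_i\in G_{r_i}$. These $z_i$ are bounded, because $\norm{z_i}\leq L[\pi z_i]$. Hence $\pi V=\R^d$. By the same bound and the injectivity of $\pi$ on $V$, the difference $\Phi_a^{G_{r_i}}-\Phi_a^V$ tends to $0$ uniformly on bounded parts of $\pi G_{r_i}$. For $\phi\in C_c^\infty(\R^d)$, the definition of $j_a$ gives
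\[
\int_{\pi R_aG_r}\phi=\int_{\pi G_r}\phi\bigl(\Phi_a^{G_r}(\xi,s)\bigr)\,j_a(r\xi,r^2s)\,d\xi\,ds.
\]
By \eqref{stable}, the last integrand vanishes outside a bounded set independent of $r$. Passing to the limit gives \eqref{const_jac} with the constant $j_a(0)$. By Proposition~\ref{prp_rigid}, $V=V(M,k)$ for some $M$ and $k$.

\emph{The blow-up is unique.} The polynomial $(1+\tau k)\det(I+AM)$ equals $j_a(0)$ for all small rational $a$, so it does not depend on $V$. Its linear part determines $k$ and the sums $M_{il}+M_{li}$. For diagonal $A$ and $i\neq l$, the coefficient of $A_{ii}A_{ll}$ is $M_{ii}M_{ll}-M_{il}M_{li}$, which determines $M_{il}M_{li}$. So there are finitely many possible limits $V$. On the other hand, $r\mapsto G_r$ is a continuous curve in a compact metrizable space, so its set of limit points as $r\to0$ is connected. This set is therefore a single point.
\end{proof}

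It remains to undo the Minty transformation, which requires an argument of Sard type.

\begin{cor}\label{cor_sard}
Let $G\subseteq\G$ be bounded, and assume that $R_aG$ is a Lipschitz graph for some $a$. For almost every $x\in\R^d$, the set $G$ has a linear tangent at every point of $G\cap\pi^{-1}(x)$.
\end{cor}

\begin{proof}
We may assume that $G$ is compact. Set $G'=R_aG$ and $\Psi=\Phi_{-a}^{G'}\colon\pi G'\to\pi G$. By Theorem~\ref{thm_rademacher} and Lemma~\ref{lem_cover}~(iii), the points of $G'$ without a linear tangent contribute a null set to $\pi G$.

Suppose that $G'$ has tangent $V=V(M,k)$ at $w$. Then $G$ has tangent $R_{-a}V$ at $R_{-a}w$. By \eqref{Phi_linear}, the map $\Phi^V_{-a}$ has constant Jacobian $J=(1-\tau k)\det(I-AM)$. If $J\neq0$, its inverse has the same triangular form. Then $R_{-a}V$ is a subgroup of the form $\{(\xi,s,M'\xi,k's+b(\xi,\xi))\}$, hence a linear graph.

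If $J=0$, the compact set $\Phi_{-a}^V(\cl Q(0,1))$ is null. Translate $\Psi(\pi G'\cap Q(w,r))$ by $(R_{-a}w)^{-1}$ and dilate it by $1/r$. For small $r$, the resulting set lies in any given neighborhood of that null set. Hence $\Leb(\Psi(\pi G'\cap Q(w,r)))=o(r^{d+1})$. By Lemma~\ref{lem_cover}~(ii) with $\alpha=0$, the points with $J=0$ also contribute a null set to $\pi G$.
\end{proof}

\section{Second-order structure of quasi-convex functions and quasi-monotone operators}\label{sec_second}

We now express the existence of tangents in Euclidean terms (Section~\ref{sec_regular}) and prove the area formula adapted to it (Section~\ref{sec_area}). Theorem~\ref{main} is proved in Section~\ref{sec_proof}.

\subsection{Regular points}\label{sec_regular}

For $u\in\Sph$ and $r>0$, consider the linear map $\sigma_r^uh\coloneqq r^{-1}P_uh+r^{-2}\pair uhu$.

\begin{dfn}
A point $(x,u,\lambda)$ of a set $\cG\subseteq\R^d\times\Sph\times\R$ is \emph{regular}, with derivative $(S,k)$, if the following two properties hold.
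\begin{enumerate}
\item[(R1)] The expansions \eqref{exp_pair} hold as $(x+h,u',\lambda')\to(x,u,\lambda)$ in $\cG$.
\item[(R2)] For every $w\in\R^d$, there are points $(x_r,u_r,\lambda_r)\in\cG$ which tend to $(x,u,\lambda)$ as $r\to0$ and satisfy $\sigma_r^u(x_r-x)\to w$. We say that these points \emph{realize} $w$.
\end{enumerate}
\end{dfn}

By (R2), the derivative is unique. Suppose that $(x_r,u_r,\lambda_r)$ realizes $w$, and let $x_r'$ be any points of $\R^d$ with $\sigma_r^u(x_r'-x)\to w'$. Then $r^{-1}(u_r-u)\to Sw$ and $r^{-1}(x'_r-x_r)\to P_u(w'-w)$. Together with (R1), this gives
\begin{equation}\label{limit_model}
r^{-2}\pair{u_r}{x'_r-x_r}\to\pair{u+Sw}{w'-w},\qquad r^{-2}(\lambda_r-\lambda)\to k\,\Theta(w).
\end{equation}

\begin{thm}\label{thm_regular}
Let $\cG$ be semimonotone. For almost every $x\in\R^d$, all the points of $\cG$ above $x$ are regular. If $\cG$ is Borel, then it has a Borel subset of regular points, containing all the points above almost every $x$, on which $(S,k)$ is a Borel function.
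\end{thm}

\begin{proof}
Cover $\cG$ by countably many bounded, relatively open sets $G$, to each of which Proposition~\ref{prp_minty} applies after a rotation of $\R^d$. By Corollary~\ref{cor_sard}, it suffices to show that a point $z$ at which $G$ has a tangent $V=V(M,k_0)$ is regular.

Let $z'\to z$ in $G\setminus\{z\}$. Use the notation of \eqref{chart}, and set $r=\norm{z^{-1}z'}$. The points $\delta_{1/r}(z^{-1}z')$ approach the compact set $V\cap\{\norm\cdot=1\}$, on which $\pi$ does not vanish. Hence $r$ is comparable to $[\eta,\theta]$, and so to $|h|_u$, and
\[
q'-q=M\eta+o(r),\qquad\lambda'-\lambda=k_0\bigl(\theta-\tfrac12\pair{M\eta}\eta\bigr)+o(r^2).
\]
The differential of $q\mapsto u$ is $\dot q\mapsto\omega^{-1}P_u(\dot q,0)$. Define $S$ on $u^\perp$ by $S\iota\eta\coloneqq\omega^{-1}P_u(M\eta,0)$, or equivalently by
\begin{equation}\label{S_M}
\pair{S\iota\eta}{\iota\eta'}=\omega^{-1}\pair{M\eta}{\eta'}.
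\end{equation}
Then $u'-u=Sh+o(r)$ and $\Theta(h)=-\omega^{-1}(\theta-\frac12\pair{M\eta}\eta)+o(r^2)$. This proves (R1), with $k=-\omega k_0$.

For each $(\eta,\theta)\in\R^d$, there are $z_r\in G$ such that $\delta_{1/r}(z^{-1}z_r)$ tends to the point of $V$ above $(\eta,\theta)$. By \eqref{chart}, these points realize $\iota\eta-\omega^{-1}\theta u$. This proves (R2).

Finally, $\delta_{1/r}(z^{-1}\cl G)$ is continuous in $(z,r)$. So the set of points where a tangent exists is Borel, and the tangent is a Borel function of the point. The map $(M,k)\mapsto V(M,k)$ is continuous and injective on a $\sigma$-compact set, so its image and its inverse are Borel. The last assertion follows.
\end{proof}

\begin{lem}\label{lem_sym}
Assume that $\cG$ has a regular point at which $S$ is not symmetric. Then for every $K\geq0$ there are points $(x_i,u_i,\lambda_i)\in\cG$, $0\leq i<N$, such that, with $x_N=x_0$,
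\[
\pair{u_i}{x_{i+1}-x_i}>K|x_{i+1}-x_i|^2\qquad\text{for all }i<N.
\]
\end{lem}

\begin{proof}
The form $\pair{S\zeta}{d\zeta}$ on $u^\perp$ is not closed, so there is a smooth loop $\zeta\colon[0,1]\to u^\perp$ with $\int_0^1\pair{S\zeta}{\dot\zeta}=1$. The curve
\[
w(t)\coloneqq\zeta(t)+u\int_0^t\bigl(1-\pair{S\zeta}{\dot\zeta}\bigr)
\]
is closed and satisfies $\pair{u+Sw}{\dot w}=1$. For large $N$, the points $w_i=w(i/N)$ therefore satisfy $\pair{u+Sw_i}{w_{i+1}-w_i}>K|w_{i+1}-w_i|^2$. Take points realizing $w_0,\ldots,w_{N-1}$, with $r$ small, and apply \eqref{limit_model}.
\end{proof}

\subsection{A parabolic area formula}\label{sec_area}

Given $u,v\in\Sph$, a map $\psi\colon\R^d\to\R^d$ is called \emph{triangular} if
\[
\psi(h)=BP_uh+\bigl(\beta\pair uh+b(P_uh)\bigr)v,
\]
where $B\colon u^\perp\to v^\perp$ is linear, $\beta\in\R$ and $b$ is a quadratic form. Such a map satisfies $\sigma^v_r\circ\psi=\psi\circ\sigma_r^u$ and multiplies volumes by $J=|\beta\det B|$. If $J\neq0$, its inverse is triangular too.

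\begin{prp}\label{prp_area}
Let $E\subseteq\R^d$ be compact, let $u,v\colon E\to\Sph$ be continuous, and let $\Psi\colon E\to\R^d$ be continuous and injective. Assume that at each $x\in E$, writing $u=u(x)$ and $v=v(x)$, there is a triangular map $\psi_x$ such that
\begin{gather*}
|u(x+h)-u|+|v(x+h)-v|=O(|h|_u),\\
|\Psi(x+h)-\Psi(x)-\psi_x(h)|_v=o(|h|_u)
\end{gather*}
as $h\to0$ with $x+h\in E$. If the Jacobian $J(x)$ of $\psi_x$ is a Borel function, then $\Leb(\Psi(F))=\int_FJ$ for every Borel set $F\subseteq E$.
\end{prp}

\begin{proof}
The closed sets $\{x\in E:|u(x')-u(x)|\leq l|x'-x|_{u(x)}\text{ for all }x'\in E\}$, $l\geq1$, cover $E$. Hence $E$ is a countable union of compact sets $E'$ such that, after a rotation, $\{(x,u(x),0):x\in E'\}$ is a Lipschitz graph.

Fix $x\in E'$. By \eqref{chart}, the sets $\sigma_r^u(Q_r(x)-x)$ converge as $r\to0$ to the compact cylinder $Z=\{\iota\eta-\omega^{-1}\theta u:[\eta,\theta]\leq1\}$, which has the same volume as each of them. For small $r$, the set $\sigma_r^v(\Psi(E'\cap Q_r(x))-\Psi(x))$ lies in any given neighborhood of $\psi_x(Z)$. Since $\sigma^u_r$ and $\sigma_r^v$ have the same determinant,
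\[
\limsup_{r\to0}\frac{\Leb(\Psi(E'\cap Q_r(x)))}{\Leb(Q_r(x))}\leq J(x).
\]
Lemma~\ref{lem_cover}~(ii), applied within each set $E'\cap\{J\leq l\}$, shows that the measure $F\mapsto\Leb(\Psi(F))$ has a density $j$ on $E$. By Lemma~\ref{lem_cover}~(i), $j\leq J$ almost everywhere.

Now let $F\subseteq\{J>0\}$ be compact, and let $x\in F$. Set $r=|h|_u$ and $g=\Psi(x+h)-\Psi(x)$. As $h\to0$, the point $\sigma^u_rh$ stays in a compact subset of $\R^d\setminus\{0\}$, and $\sigma_r^vg=\psi_x(\sigma^u_rh)+o(1)$. Thus $|g|_v$ is comparable to $r$, and $\sigma_r^uh=\psi_x^{-1}(\sigma_r^vg)+o(1)$. So $\Psi^{-1}$ satisfies our assumptions on $\Psi(F)$, with $u$ and $v$ exchanged. The inequality already proved gives
\[
\Leb(F)\leq\int_{\Psi(F)}\frac1{J\circ\Psi^{-1}}=\int_F\frac jJ.
\]
Hence $j=J$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec_proof}

We begin with the example behind the sharpness statement.

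\begin{xmp}[A rough normal field]\label{xmp_rough}
It suffices to treat $d=2$, since one can then add dummy variables and use Fubini's theorem. Set $g_0(\xi,t)=t+\xi^2$ and $\eps_0=1$. For $j\geq1$, define
\[
g_j(\xi,t)\coloneqq g_{j-1}(\xi,t+\phi_j(\xi,t)),\qquad\phi_j(\xi,t)\coloneqq\tfrac12\eps_j^2\sin(t/\eps_j^2)\sin(\eta_j\xi/\eps_j),
\]
where $\eta_j=1/|\log\eps_j|$ and $\eps_j$ is chosen below. All derivatives of $g_j-t-\xi^2$ are bounded, and $2^{-j}\leq\partial_tg_j\leq2^j$. So the graphs of the functions $g_j(\cdot,t)$ foliate the plane. Let $D_j$ be their slope field, given by $D_j(\xi,g_j)=\partial_\xi g_j$. Then
\begin{equation}\label{slope}
(D_j-D_{j-1})(\xi,g_j(\xi,t))=\tfrac12\eps_j\eta_j\,(\partial_tg_{j-1})(\xi,t+\phi_j)\,\sin(t/\eps_j^2)\cos(\eta_j\xi/\eps_j).
\end{equation}
The functions $\phi_j$, $\partial_\xi\phi_j$ and $\partial_\xi^2\phi_j$ tend to $0$ uniformly as $\eps_j\to0$. We can thus choose $\eps_j\leq\eps_{j-1}^2/2$ so small that
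\[
|\partial_\xi^2g_j-\partial_\xi^2g_{j-1}|\leq2^{-j},\qquad2^j+|\partial_t^2g_{j-1}|+|\partial_sD_{j-1}|\leq1/\eta_j
\]
everywhere. Then $D_j$ converges uniformly to a continuous function $D$, with $|D-D_j|\leq\eps_j^2$. Each $g_j(\cdot,t)$ is convex, so $u_j\coloneqq(D_j,-1)/(1+D_j^2)^{1/2}$ is normal to a chain of convex sets. It is therefore cyclically quasi-monotone \cite[Proposition~2.5]{DPP26}, and so is $u\coloneqq\lim u_j$.

Let $F$ be a bounded measurable set of positive measure. The functions $\cos^2(\eta_j\xi/\eps_j)$ converge weakly to $1/2$. So for almost every $\xi$, we have $|\cos(\eta_j\xi/\eps_j)|\geq1/2$ for infinitely many $j$. Fix such a $\xi$ for which the section $F_\xi$ has a density point $s_0$, and consider only these $j$.

Let $I_j\ni s_0$ be the image under $g_j(\xi,\cdot)$ of an interval of length $2\pi\eps_j^2$. Its length is at most $2\pi\eps_j^2/\eta_j$. For large $j$, the derivative $\partial_tg_j$ varies by a factor at most $4$ on the interval in question. Hence the parts of $I_j$ where $\sin(t/\eps_j^2)\geq1/2$ and where $\sin(t/\eps_j^2)\leq-1/2$ each fill at least $1/12$ of it. For large $j$, they contain points $s^+$ and $s^-$ of $F_\xi$. By \eqref{slope},
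\[
|D(\xi,s^+)-D(\xi,s^-)|\geq\tfrac14\eps_j\eta_j^2-2\pi\eps_j^2/\eta_j^2-2\eps_j^2=\eps_j^{1+o(1)},
\]
whereas $|s^+-s^-|\leq\eps_j^{2+o(1)}$. So neither $D$ nor $u$ is $\alpha$-H\"older on $F$ if $\alpha>1/2$.
\end{xmp}

\begin{proof}[Proof of Theorem~\ref{main}]
\textit{Item~\ref{main_diff}.} By Theorem~\ref{thm_regular}, it suffices to consider a regular point $(x,u,0)$ of $\cl\hat T\times\{0\}$. Let $\zeta\in u^\perp$ and $t>0$, and compare $(x,u)$ with points realizing $\zeta+tu$. Quasi-monotonicity and \eqref{limit_model} give $t+\pair{S\zeta}\zeta\geq0$. Hence $S$ is nonnegative.

Suppose that $(x,\tilde u)\in\cl\hat T$ with $\tilde u\neq u$. Take points realizing $P_u\tilde u-tu$, where $t>\pair{S\tilde u}{\tilde u}$. By \eqref{limit_model}, $\pair{u_r}{x-x_r}>0$ for small $r$. But $\pair{\tilde u}{x_r-x}$ is positive too: it equals $r|P_u\tilde u|^2+o(r)$ if $\tilde u\neq-u$, and $r^2t+o(r^2)$ if $\tilde u=-u$. This contradicts quasi-monotonicity. So $u$ is the only value of $\cl\hat T$ at $x$. As $\Sph$ is compact, $u'\to u$ when $h\to0$, and (R1) gives \eqref{exp_u}. The expansion for $\hat T$ extends to its closure, so $S$ is unique by (R2).

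For the integrability, consider $\Psi(x)=x+u(x)$ on the set of such points. It is injective: if $x+u=x'+u'$, then $\pair u{x'-x}=\pair{u'}{x-x'}=1-\pair u{u'}$, which forces $u=u'$. Since $\pair u{u'-u}=-\frac12|u'-u|^2$, Proposition~\ref{prp_area} applies on compact subsets, with $v=u$, $B=I+S$ and $\beta=1$. Moreover $|(I+S)\zeta|^2\geq|\zeta|^2+|S\zeta|^2$, so the operator norm of $S$ is at most $|\det(I+S)|$. Its integral over the regular points in a ball of radius $R$ is therefore at most the volume of a ball of radius $R+1$.

\textit{Item~\ref{main_sym}} follows from Lemma~\ref{lem_sym} with $K=0$, since $\cl\hat T$ is cyclically quasi-monotone.

\textit{Item~\ref{main_fun}.} If $x\in\dom f$ and $\hat T(x)=\emptyset$, then $x$ is interior to $\{f\leq f(x)\}$. So $f(x)$ is the maximum of $f$ on some rational ball, and there are only countably many such values $\ell$. The boundaries of the convex sets $\{f<\ell\}$ are null. If $x$ lies on none of them, then $f$ is constant near $x$.

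At almost every other $x\in\dom f$, items~\ref{main_diff} and~\ref{main_sym} hold, and $(x,u,f(x))$ is a regular point of $\cG_f$. By (R2), its derivative is $(S,k)$ with the same $S$. We claim that if $r_i\to0$, $\sigma_{r_i}^uh_i\to w$ and $\sigma_{r_i}^uh'_i\to w'$, then
\begin{equation}\label{comparison}
\Theta(w)<\Theta(w')\quad\Longrightarrow\quad f(x+h_i)<f(x+h_i')\text{ for large }i.
\end{equation}

Assume first that the points $x+h_i$ come from points of $\cG_f$ realizing $w$. The functions $(P_u,\Theta)$ are global coordinates on $\R^d$, so there is a smooth path from $w$ to $w'$ along which $\Theta$ has positive derivative. As $S$ is symmetric, $\nabla\Theta(w)=u+Sw$. A fine subdivision of the path thus gives points $w_0=w,\ldots,w_N=w'$ with $\pair{u+Sw_l}{w_{l+1}-w_l}>0$. Take points of $\cG_f$ realizing $w_0,\ldots,w_{N-1}$ at scale $r_i$, followed by $x+h'_i$. By \eqref{limit_model} and the definition of $\nop f$, the function $f$ increases strictly along this finite sequence when $i$ is large. This proves \eqref{comparison} in this case. In general, choose a simplex with $w$ in its interior and with vertices in $\{\Theta<\Theta(w')\}$. For large $i$, the point $x+h_i$ lies in the convex hull of points realizing the vertices. Then \eqref{comparison} follows from the first case and quasi-convexity.

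Now let $h_i\to0$, $h_i\neq0$, and set $r_i=|h_i|_u$. Along a subsequence, $\sigma^u_{r_i}h_i\to w\neq0$, and $r_i^{-2}\Theta(h_i)\to\Theta(w)$. Apply \eqref{comparison} to $h_i$ and to points realizing $w\pm\delta u$. By \eqref{limit_model}, every limit point of $r_i^{-2}(f(x+h_i)-f(x))$ is at least $k(\Theta(w)-\delta)$ and at most $k(\Theta(w)+\delta)$. This gives $k\geq0$ and, letting $\delta\to0$, the expansion \eqref{exp_f}.

Finally, if $|\Theta(h_i)|>\eps|h_i|^2$, then $|\Theta(w)|\geq\eps|P_uw|^2$. Since $w\neq0$, this forces $\Theta(w)\neq0$. Applying \eqref{comparison} to $h_i$ and the zero sequence gives the assertion on signs.

\textit{Item~\ref{main_sharp}} is Example~\ref{xmp_rough}.
\end{proof}

\begin{xmp}[No converse to the symmetry statement]\label{xmp_nonlocal}
Let $d=3$. For $\xi\in\R^2$, set $b=(|\xi|-1)_+^2$ and let $\vartheta$ be the polar angle. Let $U$ be the open unit disc, or an open half-plane with $0$ on its boundary. Consider on $U$ the functions
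\[
C|\xi|^2\pm(b+t)\quad(t\geq0),\qquad C|\xi|^2+b\tanh(\vartheta+t)\quad(t\in\R).
\]
They are of class $C^1$, totally ordered, and convex for large $C$. Their graphs cover $U\times\R$, and their gradients define a continuous field $D$ on $\R^3$ that does not depend on $U$. The operator $T=(D,-1)$ is cyclically quasi-monotone on each set $\cl U\times\R$. So it is quasi-monotone on $\R^3$, and $S$ is symmetric almost everywhere. However, on the circle $|\xi|=2$, $s=4C$, we have $D=2C\xi+\nabla\vartheta$, which has a positive tangential component. A fine inscribed polygon shows that $T$ is not cyclically quasi-monotone.
\end{xmp}

\section{Applications}\label{sec_app}

We prove Corollary~\ref{cor_slutsky} in Section~\ref{sec_rp} and Theorem~\ref{thm_MA} in Section~\ref{sec_OT}.

\subsection{Revealed preferences}\label{sec_rp}

The operator used in \cite{DPP26} is defined on bundles. We use the dual one, which is defined on budgets. If incomes have been normalized to $1$, one should first add to $\mathcal D$ all pairs $(x,tp)$ with $(x,p)\in\mathcal D$ and $t>0$; this affects neither axiom.

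\begin{proof}[Proof of Corollary~\ref{cor_slutsky}]
On $\R^{n+1}$, define $T(p,-m)\coloneqq\{(-x,-1):x\in X(p,m)\}$. If $x\in X(p,m)$, then
\[
\pair{(-x,-1)}{(p',-m')-(p,-m)}=m'-\pair{p'}x.
\]
For $x'\in X(p',m')$, this is positive exactly when $\pair{p'}x<\pair{p'}{x'}$. So the weak axiom says that $T$ is quasi-monotone, and QARP says that it is cyclically quasi-monotone. In the coordinates of Section~\ref{sec_graphs}, we have $\xi=p$, $q=-x$ and $\theta=\pair{p'}x-m'$. By \eqref{chart}, the expansion \eqref{exp_u} is the required one, with $\Sigma=-M$ and $M$ related to $S$ by \eqref{S_M}. The same relation transfers the sign and the symmetry from $S$ to $\Sigma$.
\end{proof}

Where $X$ is differentiable, its first-order expansion can be written
\[
x'-x=(D_pX+\partial_mX\,x^\top)(p'-p)+\partial_mX\,(m'-\pair{p'}x)+o(|p'-p|+|m'-m|).
\]
So $\Sigma$ is the usual Slutsky matrix whenever the latter exists.

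\subsection{Supremal optimal transport}\label{sec_OT}

Let $c$ be a continuous cost on $\R^d\times\R^d$. A set $\Gamma\subseteq\R^d\times\R^d$ is \emph{$\infty$-cyclically monotone} if
\[
\max_{0\leq i<N}c(x_i,y_i)\leq\max_{0\leq i<N}c(x_{i+1},y_i)
\]
whenever $(x_i,y_i)\in\Gamma$ and $x_N=x_0$. It is \emph{$\infty$-monotone} if this holds for $N=2$. A plan with compactly supported marginals is a restrictable solution if and only if its support is $\infty$-cyclically monotone \cite{CDPJ08,Jyl15}.

Denote the partial gradients of $c$ by $c_x$ and $c_y$, and the blocks of its Hessian by $c_{xx}$ and $c_{xy}$. Where they make sense, set
\[
\lambda\coloneqq c,\qquad u\coloneqq-\frac{c_x}{|c_x|},\qquad v\coloneqq\frac{c_y}{|c_y|},\qquad W\coloneqq-P_uc_{xy}\colon v^\perp\to u^\perp.
\]
We say that $c$ is \emph{nondegenerate} on an open set $\Omega$ if it is of class $C^2$ there, $c_x$ and $c_y$ do not vanish, and $W$ is invertible. A plan is \emph{one-to-one on $\Omega$} if it is concentrated on a Borel set $\Gamma_0$ such that no point of $\Gamma_0\cap\Omega$ has the same first component, or the same second component, as another point of $\Gamma_0$.

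\begin{thm}\label{thm_general_cost}
Let $c$ be nondegenerate on $\Omega$. Let $\gamma$ be a plan with $\infty$-monotone support $\Gamma$, whose first marginal has a density $\rho_0$.
\begin{enumerate}[(i)]
\item For $\gamma$-almost every $(x,y)\in\Omega$, there are $S$ and $k$ such that \eqref{exp_pair} holds as $(x+h,y')\to(x,y)$ in $\Gamma$. Both $|c_x|+k$ and the map $H\coloneqq|c_x|S+P_uc_{xx}$ on $u^\perp$ are nonnegative. If $\Gamma$ is $\infty$-cyclically monotone, then $S$ is symmetric.
\item If moreover the second marginal has a density $\rho_1$ and $\gamma$ is one-to-one on $\Omega$, then
\[
\rho_0(x)=\rho_1(y)\,\frac{(|c_x|+k)\det H}{|c_y|\,|\det W|}\qquad\text{for $\gamma$-almost every }(x,y)\in\Omega.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The differential of $y\mapsto(u,\lambda)$ is $g\mapsto(-|c_x|^{-1}P_uc_{xy}g,\ |c_y|\pair vg)$, which is invertible on $\Omega$. So $\Omega$ is covered by countably many products of balls $U$, with closure in $\Omega$, on which $\chi(x,y)\coloneqq(x,u,\lambda)$ is a $C^1$ diffeomorphism onto an open subset of $\R^d\times\Sph\times\R$. Fix one of them and set $\cG=\chi(\Gamma\cap U)$.

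\emph{Step 1: regularity.} There is $K_0$ such that, for $(x,y)$ and $(x',y')$ in $U$,
\begin{equation}\label{taylor_c}
c(x',y)-c(x,y)\leq-|c_x|\pair u{x'-x}+K_0|x'-x|^2.
\end{equation}
Any two points of $\Gamma\cap U$ can be labeled so that $c(x',y)\geq\max(\lambda,\lambda')$. The left-hand side of \eqref{taylor_c} is then at least $(\lambda'-\lambda)_+$. As $|c_x|$ lies between two positive constants on $U$, the set $\cG$ is semimonotone. By Theorem~\ref{thm_regular} and the absolute continuity of the first marginal, $\chi(x,y)$ is regular for $\gamma$-almost every $(x,y)\in U$. We then call $(x,y)$ regular.

If $S$ is not symmetric at a regular point, Lemma~\ref{lem_sym} and \eqref{taylor_c} give a cycle in $\Gamma$ with $c(x_{i+1},y_i)<c(x_i,y_i)$ for all $i$. So $\Gamma$ is not $\infty$-cyclically monotone.

\emph{Step 2: expansion of the target.} Let $(x,y)$ be regular and let $(x+h,y+g)\to(x,y)$ in $\Gamma$. Since $\chi^{-1}$ is of class $C^1$, we have $g=O(|h|_u)$. Taylor's formula for $c$ gives
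\[
|c_y|\pair vg=k\,\Theta(h)+|c_x|\pair uh-\tfrac12D^2c\bigl((h,g),(h,g)\bigr)+o(|h|_u^2).
\]
In particular $\pair vg=O(|h|_u^2)$. Taylor's formula for $u$ gives $|c_x|Sh=-P_u(c_{xx}h+c_{xy}g)+o(|h|_u)$. Combining the two, we find a quadratic form $b$ such that
\begin{equation}\label{exp_y}
P_vg=W^{-1}HP_uh+o(|h|_u),\qquad\pair vg=\frac{|c_x|+k}{|c_y|}\pair uh+b(P_uh)+o(|h|_u^2).
\end{equation}

\emph{Step 3: signs.} Let $(x_r,y_r)\in\Gamma$ realize $w$, and set $\zeta=P_uw$. Taylor's formula in $x$ gives
\[
r^{-2}\bigl(c(x_r,y)-c(x,y)\bigr)\to-|c_x|\Theta(w)+\tfrac12\pair{H\zeta}\zeta.
\]
By \eqref{exp_y}, the mixed difference $r^{-2}(c(x_r,y)+c(x,y_r)-c(x,y)-c(x_r,y_r))$ tends to $-\pair{c_{xy}W^{-1}H\zeta}\zeta=\pair{H\zeta}\zeta$. Hence
\begin{equation}\label{cross}
r^{-2}\bigl(c(x,y_r)-c(x_r,y_r)\bigr)\to|c_x|\Theta(w)+\tfrac12\pair{H\zeta}\zeta.
\end{equation}
Since $\max(c(x_r,y),c(x,y_r))\geq c(x,y)$, these limits and \eqref{limit_model} yield
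\[
\max\bigl(-|c_x|\Theta(w),\ (|c_x|+k)\Theta(w)\bigr)+\tfrac12\pair{H\zeta}\zeta\geq0.
\]
The choice $w=u$ gives $|c_x|+k\geq0$. The choice $\Theta(w)=0$, which is possible for each $\zeta$, shows that $H$ is nonnegative. In particular $\det H\geq0$. This proves (i).

\emph{Step 4: the equation.} Let $\mu$ and $\nu$ be the marginals. By Theorem~\ref{thm_regular}, countably many compact subsets of $\Gamma_0\cap\Gamma\cap U$, made of regular points and on which $(S,k)$ is Borel, exhaust $\gamma$ on $U$. Each of them is the graph of a continuous injective map $\Psi$ on a compact set $E$. By \eqref{exp_y}, Proposition~\ref{prp_area} applies to $\Psi$, and $J$ is the fraction in (ii). Since $\gamma$ is one-to-one on $\Omega$, every Borel set $F\subseteq E$ satisfies
\[
\int_F\rho_0=\mu(F)=\nu(\Psi(F))=\int_F(\rho_1\circ\Psi)\,J.
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_MA}]
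Both costs are nondegenerate on $\Omega=\{c\neq0\}$. For $c=|x-y|$, we have $|c_x|=|c_y|=1$, $u=v=(y-x)/\lambda$, $W=I/\lambda$ and $H=S+I/\lambda$. For $c=-\pair xy$, we have $|c_x|=|y|$, $|c_y|=|x|$, $|\det W|=|\lambda|/(|x||y|)$ and $H=|y|S$. The theorem thus follows from Theorem~\ref{thm_general_cost} once we know that $\gamma$ is one-to-one on $\Omega$. For the distance this is known \cite{CDPJ08}. We treat both costs by adapting the argument of \cite{CDPJ08,BDPK21}.

Let $(x,y)\in\Gamma\cap\Omega$ be regular, and let $(x,\tilde y)\in\Gamma$ with $\tilde y\neq0$. We claim that $\tilde y=y$. Set $\tilde\lambda=c(x,\tilde y)$. For points $(x_r,y_r)$ realizing any $w$, we have
\begin{equation}\label{IM_pair}
\max\bigl(c(x_r,y_r),\tilde\lambda\bigr)\leq\max\bigl(c(x,y_r),c(x_r,\tilde y)\bigr).
\end{equation}
If $w=\zeta-tu$ with $\zeta\in u^\perp$ and $t$ large, then $c(x,y_r)<c(x_r,y_r)$ for small $r$, by \eqref{cross}. This contradicts \eqref{IM_pair} if $\tilde\lambda<\lambda$. So $\tilde\lambda\geq\lambda$. For both costs, $c(\cdot,\tilde y)$ is then smooth near $x$ with nonzero gradient, and the vector $\tilde u$ at $(x,\tilde y)$ is defined.

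If $\tilde u\neq u$, take $\zeta=P_u\tilde u$. Then also $c(x_r,\tilde y)<\tilde\lambda$ for small $r$, including when $\tilde u=-u$, and \eqref{IM_pair} fails. If $\tilde u=u$ and $\tilde\lambda>\lambda$, take $w=u$ instead. Both terms on the right of \eqref{IM_pair} are then less than $\tilde\lambda$ for small $r$, again a contradiction. Hence $(\tilde u,\tilde\lambda)=(u,\lambda)$. These data determine the target, which is $x+\lambda u$ for the first cost and $-\lambda u/\pair xu$ for the second. This proves the claim.

Both costs are symmetric, so the claim also applies to the transposed plan. Choose a Borel set $\Gamma_0\subseteq\Gamma\cap\{x\neq0,\ y\neq0\}$ of full measure whose points in $\Omega$ are regular for both plans. This set shows that $\gamma$ is one-to-one on $\Omega$.
\end{proof}

\begin{xmp}[A rough optimal map]\label{xmp_OT}
Let $u$ be the field of Example~\ref{xmp_rough}, let $\mu$ be the uniform measure on the unit cube, and set $Y(x)=x+u(x)$. In any cycle, some index $i$ satisfies $\pair{u(x_i)}{x_{i+1}-x_i}\leq0$, and then $|x_{i+1}-Y(x_i)|\geq1$. So the graph of $Y$ is $\infty$-cyclically monotone for the distance, and $Y$ induces a restrictable solution between $\mu$ and $\nu=Y_\#\mu$.

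The smooth maps $x\mapsto x+u_j(x)$ are injective and have Jacobian at least $1$, so they push $\mu$ to measures with density at most $1$. Since they converge uniformly to $Y$, the same holds for $\nu$. Thus Theorem~\ref{thm_MA} applies, although $Y$ is approximately differentiable only on a null set.
\end{xmp}

\end{document}
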